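# Counting Facets: The Case of Random Uncapacitated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible external flows of an uncapacitated network form a cone whose facets supply the induced constraints of a two-stage stochastic program. We count these facets when the network has $n$ nodes and each possible arc is present independently with probability $c/n$, with $c$ fixed and $n\to\infty$. With high probability their number is linear for $c<1/2$, exponential for $1/2<c<c_1\approx1.756$, equal to $n^{\alpha(c)+o(1)}$ with $\alpha(c)>1$ for $c_1<c<c_2\approx 2.657$, and linear again for $c\ge c_2$. We determine the exponent and the linear coefficients. We also find the endpoints of the exponential range when independent random node types restrict which nodes may supply and which may demand. As long as both roles have positive probability, such information can narrow this range but cannot remove it.

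---

When the recourse problem of a stochastic program is an uncapacitated network, second-stage feasibility can be settled before the optimization starts, by listing the facets of the cone of feasible external flows. Wallace and Wets [16] characterized these facets and gave a procedure for generating them. There can be exponentially many, yet they found it difficult to produce hard instances. Their dense test networks left little to do once directed circuits had been collapsed. To obtain difficult examples they deleted arcs at random and selected among the outcomes.

The purpose of this paper is to find out where the hard networks are. We use the random network $D(n,p)$, in which each ordered pair of distinct nodes is an arc independently with probability $p=c/n$. If nothing is known about the signs of the external flows, the answer is as follows (Theorem 15).

| Arcs per node | Number of facets, with high probability |
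|---|---|
| $0<c<1/2$ | $(c+o(1))n$ |
| $1/2<c<c_1\approx1.756$ | $e^{\Theta(n)}$ |
| $c_1<c<c_2\approx2.657$ | $n^{\alpha(c)+o(1)}$, with $1<\alpha(c)<\infty$ |
| $c\ge c_2$ | $(\gamma(c)+o(1))n$ |

The exponent $\alpha$ takes every value in $(1,\infty)$. The familiar threshold $c=1$, where a giant strongly connected component appears, lies inside the exponential range.

A second theme of [16] is that knowledge of the node types reduces the number of facets. Theorem 9 locates the exponential range when the types are independent and random. For example, if every node is a supply node or a demand node with equal probability, the range shrinks to about $0.601<c<1.546$.

The description of feasibility by cuts is due to Gale [6] and Hoffman [7]. Redundancy among their inequalities was studied by Prékopa and Boros [14] and by Wallace and Wets [16, 17]. These results concern a given network, and we know of no earlier estimate of the typical number of facets. The closest probabilistic work treats a different polyhedron, the symmetric edge polytope of a random undirected graph; see Braun, Bruegge and Kahle [3] for its facets and Donzelmann et al. [4] for its edges.

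We rely on the structure of $D(n,p)$ found by Karp [10]. Comparison with branching processes is a standard technique, as is conditioning on the nodes that reach the giant component; for the latter see Pittel and Poole [13]. The recursion in Section 3 adapts the usual product formula for counting subtrees, as used by Meir and Moon [12] and by Kamiński and Prałat [9].

Section 1 reduces the problem to counting cuts. Section 2 finds the exponential range, and Section 3 gives the count outside it when no node types are known. Section 4 contains numeric values. The facts about random graphs that we quote, (A1)–(A5), are stated in the Appendix.

We first fix some notation. A network $G$ has node set $\mathcal N=\{1,\dots,n\}$ and node-arc incidence matrix $E(G)$, in which the arc $(i,j)$ has column $e_i-e_j$. The external flow $\beta$ is feasible if it lies in $\operatorname{pos}E(G)=\{E(G)y\mid y\ge0\}$. Let $S$ be the set of nodes allowed to supply and $T$ the set allowed to demand. A node may lie in both, and a node in neither is a transshipment node. Our object is the cone

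$$P=\{\beta\in \operatorname{pos}E(G)\mid \beta(i)\le0\text{ for }i\notin S,\ \ \beta(i)\ge0\text{ for }i\notin T\},$$

and $\varphi=\varphi(G)$ denotes its number of facets. Balance equations are not counted. The case of no information is $S=T=\mathcal N$.

As in [16], $F^*(Y)$ is the set of nodes reachable from $Y$, and $B^*(Y)$ is the set of nodes from which $Y$ can be reached. Both include $Y$. We call $Y$ *closed* if no arc leaves it. The subnetwork induced by $Y$ is $G[Y]$. The words *connected* and *component* ignore the directions of the arcs, unless we say *strong*.

We write *whp* for "with probability tending to 1". The notation $Z=O_P(a_n)$ means that $Z/a_n$ is bounded in probability, and $Z=\Theta_P(a_n)$ means that $a_n/Z$ is as well.

## 1. Facets and Reachability

Let $H$ be the network on $\mathcal N$ with an arc $(s,t)$ whenever $s\in S$, $t\in T$, $s\ne t$ and $t\in F^*(s)$. The sets $F^*$ and $B^*$ will always refer to $G$.

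**Proposition 1.** $P=\operatorname{pos}E(H)$.

**Proof.** Every column of $E(H)$ lies in $P$. Conversely, a flow realizing $\beta\in P$ decomposes into directed circuits and directed paths from nodes with $\beta>0$ to nodes with $\beta<0$. Each such path corresponds to an arc of $H$. ∎

**Definition.** A *dibond* $(Y,Z)$ is a partition of one component of a network into two nonempty connected sets such that $Y$ is closed.

Either side determines the dibond. The following is Theorem 12 of [16]. It is stated there for connected networks, and extends because the cone of a network is the product of the cones of its components.

**Proposition 2 (Wallace and Wets).** *For any network, the facets of $\operatorname{pos}E$ correspond one-to-one to the dibonds $(Y,Z)$, through the inequalities $\sum_{i\in Y}\beta(i)\le0$.*

Thus $\varphi$ is the number of dibonds of $H$, and $\varphi\le2^n$. If $S=T=\mathcal N$, it is also the number of dibonds of $G$.

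**Lemma 3.** *If $C$ is closed in $G$, then $\varphi(G[C])\le\varphi(G)$.*

**Proof.** The set $C$ is closed in $H$, and the construction of $H$ applied to $G[C]$ gives $H[C]$. The face of $P$ on which $\sum_{i\in C}\beta(i)=0$ is the product of the cones of $H[C]$ and $H[\mathcal N\setminus C]$. A face of $P$ has at most as many facets as $P$. ∎

**Lemma 4.** *In any network, let $C$ be closed, and let $Y_0\subseteq C$ and $Z_0\subseteq\mathcal N\setminus C$ be nonempty connected sets in the same component $Q$. Then some dibond $(Y,Z)$ has $Y_0\subseteq Y$ and $Z_0\subseteq Z$.*

**Proof.** Let $Y_1$ be the component of $C$ that contains $Y_0$. It is closed. Let $Z$ be the component of $Q\setminus Y_1$ that contains $Z_0$, and put $Y=Q\setminus Z$. Every component of $Q\setminus Y_1$ is adjacent to $Y_1$, so $Y$ is connected. Every arc between $Y$ and $Z$ has an end in $Y_1$, and therefore points into $Y$. ∎

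Now let $G=D(n,c/n)$. For $c>1$ define

$$1-\rho=e^{-c\rho}\quad(0<\rho<1),\qquad q=1-\rho,\qquad d=cq. \tag{1}$$

Then $d<1$ and $de^{-d}=ce^{-c}$. Let $K$ be the largest strong component. Let $U$ be the set of nodes from which no strong component with at least $\sqrt n$ nodes can be reached. The set $U$ is closed, and by (A2), whp

$$U=\mathcal N\setminus B^*(K),\qquad \bigl||U|-qn\bigr|\le n^{0.6}.$$

**Lemma 5.** *Let $c>1$ and $\bigl||U_0|-qn\bigr|\le n^{0.6}$. Given $U=U_0$, the law of the arcs with head in $U_0$ is within $o(1)$ of their unconditional law in total variation, uniformly in $U_0$.*

**Proof.** The event $U=U_0$ says three things: no arc leaves $U_0$; every other node reaches a large strong component within $G[\mathcal N\setminus U_0]$; and $G[U_0]$ has no large strong component. The first two do not involve arcs with head in $U_0$. The third involves only such arcs, and has probability $1-o(1)$ by (A2), since $d<1$. ∎

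In statements that hold whp, we may therefore treat $G[U]$ as a fresh random network with $d+o(1)$ arcs per node.

## 2. The Exponential Range

In this section the node types are independent, identically distributed and independent of the arcs, with

$$\Pr[i\in S]=\sigma>0,\qquad \Pr[i\in T]=\tau>0 .$$

For a single node the two events may depend on each other in any way. For $0<x<1$ define $a,b\in(0,1]$ and $r(x)$ by

$$1-a=(1-\sigma)e^{-xa},\qquad 1-b=(1-\tau)e^{-xb},\qquad r(x)=\frac{ab\,x^2}{(1-x)^2}. \tag{2}$$

Here $a$ and $b$ are the probabilities that a Poisson$(x)$ branching tree contains a node of $S$ and of $T$, respectively. The function $r$ increases continuously from $0$ to $\infty$. Define $c_-<1<c_+$ by

$$r(c_-)=1,\qquad c_+e^{-c_+}=c_-e^{-c_-}. \tag{3}$$

We explore $H$ by searching in $G$, keeping a set $W$ of discovered nodes. To *out-scan* a node $u\in W$ is to test the arcs from $u$ to undiscovered nodes. The heads of the arcs found join $W$ as children of $u$, and their types are revealed.

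```
procedure ForwardSearch(u: node);
begin
  out-scan u;
  while some node v found in this search is not out-scanned do
    out-scan v;
  for all nodes v found in this search do
    if v or one of its descendants in this search is in T then
      queue v for a backward search;
end;
```

A *backward search* is the mirror image. It in-scans, uses $S$ in place of $T$, and queues nodes for forward searches. A *step* is one forward search together with all the backward searches it queues. Let $L$ be the number of nodes discovered in a step, and let $\xi\le L$ be the number of forward searches the step queues.

In the *ideal process* with parameter $x<1$, every scan finds an independent Poisson$(x)$ number of new nodes. A forward search then finds on average $x^j$ nodes at depth $j\ge1$, and each is queued with probability $b$. It thus queues $xb/(1-x)$ searches on average. A backward search queues $xa/(1-x)$. Hence

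$$\mathbb E\,\xi=r(x).$$

Each search is a subcritical branching tree, so $L$ has a finite exponential moment.

**Proposition 6.** *If $np\le x<c_-$, then whp every component of $H$ has $O(\log n)$ nodes.*

**Proof.** A *round* starts with $W$ equal to a set of seeds, each queued for both kinds of search, and runs until the queue is empty. We then test all remaining pairs inside $W$. Call the round *clean* if every arc of $G[W]$ was found in a scan or joins two seeds.

We first show that after a clean round $W$ contains the $H$-component of every seed. Let $F$ be the set of out-scanned nodes and $B$ the set of in-scanned nodes. The starting node of any search belongs to $F\cap B$. Suppose $u\in F$ and $(u,v)$ is an arc of $G$. Then $v\in W$, and one of three cases holds.

- Both nodes are seeds.
- The node $v$ was found from $u$ in a forward search.
- The node $u$ was found from $v$ in a backward search. Since $u\in F$, that search queued $u$. Hence it also queued $v$, or it started at $v$.

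In each case $v\in F$, so $F^*(F)=F$. By symmetry $B^*(B)=B$. The queueing rules give $F\cap T\subseteq B$ and $B\cap S\subseteq F$. Consequently every $H$-neighbor of a node in $F\cap B$ lies in $F\cap B$, which proves the claim.

Next fix $x'\in(x,c_-)$. For large $n$, the number of nodes found in a scan is, given the past, dominated by Poisson$(x')$. Additional children can only enlarge the searches and the queues. So the round is dominated by the ideal process with parameter $x'$.

In that process the steps form a branching process with mean $r(x')<1$, and $L$ has an exponential moment. The number of nodes descending from one seed therefore has an exponential moment. By Chernoff's bound there is a constant $k_0\ge1$ such that, for $\ell\ge\ln n$, a round with at most $\ell$ seeds ends with $|W|\le k_0\ell$, except with probability $n^{-2}$.

Run a round from a single node $v$. If it is not clean, run a second round whose seeds are all the nodes discovered so far. The domination still holds, because every pair with an undiscovered end is untested or known not to be an arc. Except with probability $2n^{-2}$, both rounds have at most $k_0^2\ln n$ nodes. Given the past, a round of this size fails to be clean with probability $O(\log^2n/n)$.

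Hence the component of $v$ has more than $k_0^2\ln n$ nodes with probability $O(\log^4n/n^2)$. Summing over $v$ completes the proof. ∎

Above $c_-$ we can find a large connected set while looking at only a small part of the network.

**Lemma 7.** *Let $np\to x\in(c_-,1)$ and $\eta>0$. There are a constant $\eta'>0$ and an adaptive exploration with the following properties. It tests only pairs with an end in its discovered set $W$, finds only arcs inside $W$, and reveals only types in $W$. Whp $|W|\le\eta n$, and the arcs found show that some $Y_0\subseteq W$ is connected in $H$ and has*

$$|Y_0\cap S|\ge\eta'n,\qquad |Y_0\cap T|\ge\eta'n.$$

**Proof.** Decrease $\eta$ so that $(1-\eta)x>c_-$. Put $\lceil\sqrt n\,\rceil$ nodes into $W$ as a reserve. Perform steps one after another. Whenever the queue is empty, *restart* by queueing an unused reserve node of $S$ for a forward search. Let each scan test exactly $\lfloor(1-\eta)n\rfloor$ undiscovered nodes. Stop if $|W|$ exceeds $\eta n$ or the reserve has no unused node of $S$.

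No pair is tested twice. Until we stop, the steps therefore agree with an i.i.d. sequence $(L_i,\xi_i)$ generated with binomial scans. The calculation made for the ideal process gives $\mathbb E\xi_i\to r((1-\eta)x)>1$, and $\mathbb EL_i^2$ stays bounded. Choose $\delta>0$ with $\delta\,\mathbb EL_i\le\eta/2$ for all large $n$, and perform $\lfloor\delta n\rfloor$ steps. By Chebyshev's inequality, whp the bound on $|W|$ is not exceeded.

A restart after step $j$ requires $\xi_1+\dots+\xi_j<j$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we see that $\mathbb Ee^{-s(\xi_i-1)}$ is at most a constant less than 1, for some small fixed $s>0$. So the probability of such a restart is exponentially small in $j$. Whp there is no restart after step $n^{1/4}$, and the reserve suffices.

Consider the steps after the last restart. Let $Y_0$ consist of the restart node, the nodes of $T$ found in forward searches, and the nodes of $S$ found in backward searches. A node queued for a forward search is reachable from a node of $S$ already in $Y_0$. A node queued for a backward search reaches a node of $T$ already in $Y_0$. Thus each new member of $Y_0$ is adjacent in $H$ to an earlier one.

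A step with $\xi_i\ge1$ adds to $Y_0$ both a node of $T$ and a node of $S$. Since $\Pr[\xi_i\ge1]\ge(\mathbb E\xi_i)^2/\mathbb E\xi_i^2$ is bounded away from zero, whp linearly many steps do so. ∎

**Proposition 8.** *If $np\to x\in(c_-,1)$, there is $\delta>0$ such that whp $\varphi\ge2^{\delta n}$.*

**Proof.** Choose $\varepsilon>0$ with $(1-2\varepsilon)x>c_-$, and put $\eta=\varepsilon(1-x)/3$. Split the nodes into $\mathcal N_1$ and $\mathcal N_2$, with $|\mathcal N_2|=\lfloor\varepsilon n\rfloor$. We reveal the network in four stages.

First, apply Lemma 7 to $G[\mathcal N_1]$, obtaining $Y_0\subseteq W$ with $|W|\le\eta n$.

Second, reveal $C=F^*(W)$, testing only pairs with tail in $C$. No arc with head outside $W$ was found in the first stage. So $|C|$ is dominated by the number of nodes reachable from $\lfloor\eta n\rfloor$ fixed nodes in a fresh network. The limit $u$ in (A1) satisfies $u\le\eta+xu$, that is, $u\le\varepsilon/3$. Hence whp $|C|\le\varepsilon n/2$.

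Third, take $\lfloor(1-2\varepsilon)n\rfloor$ nodes of $\mathcal N_1\setminus C$. Their types and the pairs among them are unexamined. Lemma 7 gives a set $Z_0$ of these nodes that is connected in $H$ and contains linearly many nodes of $S$.

Fourth, take a set $R$ of $\lfloor\varepsilon n/3\rfloor$ nodes of $\mathcal N_2\setminus C$. By (A5), whp linearly many components of $G[R]$ consist of a single arc $(s,t)$. Call such a pair a *switch* if

- $s\in S$ and $t\in T$;
- $G$ has an arc from $s$ to $Y_0\cap T$ and an arc from $Z_0\cap S$ to $t$;
- $G$ has no arc from $s$ or $t$ to a node outside $C\cup R$.

These conditions concern unexamined types and pairs. They hold independently for different $(s,t)$, with probability bounded away from zero. So whp there are $m\ge\delta n$ switches, for some constant $\delta>0$.

Assign each switch arbitrarily to $Y_0$ or to $Z_0$. The two enlarged sets are connected in $H$ and lie in one component. The union of $C$ with the switches assigned to $Y_0$ is closed in $G$, hence in $H$. It contains the first enlarged set and avoids the second. By Lemma 4 some dibond of $H$ realizes the assignment. Different assignments give different dibonds, so $\varphi\ge2^m$. ∎

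The results of this section combine as follows.

**Theorem 9.** *Let $G=D(n,c/n)$ have i.i.d. node types, independent of the arcs, with $\sigma,\tau>0$. Let $c_\pm$ be given by (2) and (3).*

*(i) If $c_-<c<c_+$, then whp $\varphi=e^{\Theta(n)}$.*

*(ii) If $c<c_-$ or $c>c_+$, then whp $\varphi\le n^{O(1)}$, and all facets can be listed in time $n^{O(1)}$.*

*The implied constants depend on $c$ and on the distribution of the types.*

**Proof.** (i) For $c<1$ this is Proposition 8. Let $1\le c<c_+$. Fix a set $I$ of $\lfloor\varepsilon n\rfloor$ nodes and let $C=\mathcal N\setminus B^*(I)$. This set is closed. The event $C=C_0$ does not involve arcs inside $C_0$, so given $C$, the network $G[C]$ is distributed as $D(|C|,c/n)$.

By (A1), $c|C|/n\to c(1-u)$. As $\varepsilon\downarrow0$, this limit increases strictly to $d$, where we put $d=1$ if $c=1$. Since $c<c_+$, we have $d>c_-$. So for small $\varepsilon$ the limit lies in $(c_-,1)$. Now apply Proposition 8 to $G[C]$ and use Lemma 3.

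(ii) For $c<c_-$, use Proposition 6 and test all subsets of each component of $H$.

Let $c>c_+$, so that $d<c_-$. By Lemma 5 and Proposition 6, whp the components of $H[U]$ have $O(\log n)$ nodes. Reversing the arcs and exchanging $S$ and $T$, the same holds for $H[U']$, where $U'=\mathcal N\setminus F^*(K)$.

Let $(Y,Z)$ be a dibond of $H$. If $Y$ contained a node $s\in S\cap B^*(K)$ and $Z$ contained a node $t\in T\cap F^*(K)$, the arc $(s,t)$ of $H$ would leave $Y$. Hence $Y\cap S\subseteq U$ or $Z\cap T\subseteq U'$.

In the first case every arc of $H[Y]$ has both ends in $U$. So $Y$ is a single node or lies in one component of $H[U]$. In the second case the same is true of $Z$ and $H[U']$. There are only $n^{O(1)}$ such sets, and each can be tested in polynomial time. ∎

## 3. The Count Without Node Types

From now on $S=T=\mathcal N$, and we count the dibonds of $G$. Here $a=b=1$, so $c_-=1/2$, and $c_+$ is the root $c_1>1$ of

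$$c_1e^{-c_1}=\tfrac12e^{-1/2}.$$

Let $c\ge c_1$, so that $d\le1/2$, and let $w<1$ solve

$$w=e^{-2c(1-w)}. \tag{4}$$

Call a node of $U$ *marked* if it receives an arc from outside $U$. By Lemma 5 we may take the marks to be independent of each other and of $G[U]$, each with probability $\rho+O(n^{-0.4})$.

**Definition.** A nonempty set $Y$ of nodes of a connected network $Q$ with marks is *admissible* if it is closed and connected, and every component of $Q\setminus Y$ contains a marked node.

The set $Y=Q$ is always admissible. If $Q$ has no mark, it is the only admissible set. Let $\Gamma$ be the total number of admissible sets in the components of $G[U]$. Let $\Gamma'$ be the same quantity for the reversed network. The two have the same distribution.

**Proposition 10.** *For $c\ge c_1$, whp*

$$\varphi=\Gamma+\Gamma'-(2w-3cw^2+o(1))n.$$

**Proof.** By (A3), the components of $G$ not containing $K$ are trees, apart from $O_P(1)$ nodes. They contribute $(cw^2+o(1))n$ dibonds, one for each arc of a tree. Their number is $\kappa=(w-cw^2+o(1))n$. They are exactly the components of $G[U]$ without a mark.

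Let $(Y,Z)$ be a dibond of the remaining component. Since $Y$ is closed, $K$ lies on one side. If $K\subseteq Z$, then $B^*(K)\subseteq Z$, and $Y$ lies in a component $Q$ of $G[U]$ that has a mark. The set $B^*(K)$ is connected. So for a closed connected $Y\subseteq Q$, the other side is connected exactly when $Y$ is admissible. There are thus $\Gamma-\kappa$ dibonds with $K\subseteq Z$. By reversal there are $\Gamma'-\kappa$ with $K\subseteq Y$. ∎

The components of $G[U]$ resemble the following random tree $\mathcal T$. Each node has a Poisson$(d)$ number of *out-children*, joined to it by arcs pointing to the child. It has an independent Poisson$(d)$ number of *in-children*, joined by arcs pointing from the child. Each node is marked independently with probability $\rho$. The tree is almost surely finite, and for $c>c_1$ its size has an exponential tail.

**Lemma 11.** *Fix $k_0$, and work in the independent model of Lemma 5. Let $Q(v)$ be the component of $v$ in $G[U]$, rooted at $v$. Uniformly over rooted, oriented, marked trees $\mathbf t,\mathbf t'$ with at most $k_0\ln n$ nodes, and for $v\neq v'$,*

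$$\Pr[Q(v)\cong\mathbf t]=(1+o(1))\Pr[\mathcal T\cong\mathbf t],$$

$$\Pr[Q(v)\cong\mathbf t,\ Q(v')\cong\mathbf t',\ v'\notin Q(v)]=(1+o(1))\Pr[\mathcal T\cong\mathbf t]\Pr[\mathcal T\cong\mathbf t'].$$

**Proof.** Let $\mathbf t$ have $k$ nodes and $j$ marks. Let $N=|U|$, and let $\rho_n$ be the marking probability. Multiplied by the number of automorphisms of $\mathbf t$, the two probabilities in the first formula are

$$(N-1)\cdots(N-k+1)\,p^{k-1}(1-p)^{2k(N-k)+(k-1)^2}\rho_n^j(1-\rho_n)^{k-j}$$

and $d^{k-1}e^{-2dk}\rho^j(1-\rho)^{k-j}$. Their ratio is $\exp O(kn^{-0.4}+k^2/n)$. For the second formula, condition on $Q(v)$ and repeat the calculation on the other $N-k$ nodes. ∎

Let $X\ge1$ be the number of admissible sets of $\mathcal T$ that contain the root. Let $M=1$ if $\mathcal T$ has a mark, and $M=0$ otherwise. A set counted by $X$ must contain every out-child of the root. It may omit an in-child, and with it the whole subtree of that child, exactly when the subtree has a mark. Therefore

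$$X=\prod_{\text{out-children }i}X_i\ \prod_{\text{in-children }j}(X_j+M_j), \tag{5}$$

where the pairs attached to the children are independent copies of $(X,M)$.

The number $\mu=\mathbb EM$ satisfies $1-\mu=qe^{-2d\mu}$. By (1), $q(1-\mu)$ then solves (4), so it equals $w$. This gives

$$d\mu=d-cw. \tag{6}$$

For $t\ge0$ define

$$\Delta(t)=d\,\mathbb E\bigl[(X+M)^t-X^t\bigr],\qquad J=2d-1-\ln(2d). \tag{7}$$

For $t\le1$ the expression in brackets lies in $[0,t]$. On $[0,1]$ the function $\Delta$ is continuous and strictly increasing, with $\Delta(0)=0$. The next result shows that $\Delta$ decides which moments of $X$ exist.

**Proposition 12.** *Let $c>c_1$ and $0<t\le1$. Then $\mathbb EX^t<\infty$ if and only if $\Delta(t)\le J$. In that case $\mathbb EX^t\le1/(2d)$.*

**Proof.** A product of a Poisson$(d)$ number of independent nonnegative factors with mean $z$ has mean $e^{d(z-1)}$. If $m=\mathbb EX^t$ is finite, (5) therefore gives

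$$m=\exp\bigl(2d(m-1)+\Delta(t)\bigr).$$

So $\Delta(t)=\ln m-2d(m-1)$. The right side is largest at $m=1/(2d)$, where it equals $J$.

Conversely, suppose $\Delta(t)\le J$. Let $m_h=\mathbb E[X^t;\ \mathcal T\text{ has height}<h]$, so that $m_0=0$. The same calculation gives

$$m_{h+1}\le\exp\bigl(2d(m_h-1)+J\bigr).$$

By induction $m_h\le1/(2d)$ for all $h$. Now let $h\to\infty$. ∎

By (6) and $de^{-d}=ce^{-c}$,

$$\Delta(1)-J=\psi(c),\qquad\text{where }\ \psi(c)=\ln(2c)+1-c(1+w).$$

At $c_1$ we have $J=0$, so $\psi(c_1)>0$. To see that $\psi$ decreases, note that $v=2cw<1$ satisfies $ve^{-v}=2ce^{-2c}$. For $c\ge c_1>7/4$ this gives $v<1/5$, and

$$\psi'(c)=\frac1c-1+\Bigl(1-\frac1{2c}\Bigr)\frac{v}{1-v}<\frac47-1+\frac14<0.$$

So $\psi$ has exactly one root $c_2>c_1$. For $c_1<c<c_2$ there is a unique $\theta\in(0,1)$ with

$$\Delta(\theta)=J,\qquad\text{and we put }\ \alpha(c)=1/\theta. \tag{8}$$

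For the next two propositions, choose $k_0$ so large that $\Pr[|\mathcal T|>k_0\ln n]\le1/n$, and so that whp no component of $G[U]$ has more than $k_0\ln n$ nodes. By (A3), the components that are not trees contribute $O_P(1)$ to $\Gamma$. If $Q(v)$ is a tree with at most $k_0\ln n$ nodes, let $X_v$ be the number of its admissible sets that contain $v$. Otherwise put $X_v=0$.

**Proposition 13.** *If $c_1<c<c_2$, then whp $\Gamma=n^{\alpha(c)+o(1)}$.*

**Proof.** Since $\theta<1$, Lemma 11 and Proposition 12 give

$$\mathbb E\Bigl(\sum_vX_v\Bigr)^\theta\le\sum_v\mathbb EX_v^\theta=O(n).$$

By Markov's inequality $\Gamma=O_P(n^{1/\theta})$.

For the lower bound, let $\pi>0$ be the probability that the root has at least two out-children. Put $h(z)=\pi\Pr[X\ge z]$. All factors in (5) are at least 1, so

$$h(zz')\ge h(z)h(z')\qquad(z,z'\ge1).$$

Fix $\theta<s<t<1$. Some $z_0>1$ has $h(z_0)\ge z_0^{-s}$. Otherwise all moments of $X$ of order below $s$ would be finite, contradicting Proposition 12. Rounding $z$ up to a power of $z_0$, we get

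$$\Pr[X\ge z]\ge(z_0z)^{-s}\qquad(z\ge1).$$

Let $V$ be the number of nodes with $X_v\ge n^{1/t}$. By Lemma 11 and the choice of $k_0$,

$$\mathbb EV=\Omega(n^{1-s/t}),\qquad \mathbb EV^2\le(k_0\ln n)\,\mathbb EV+(1+o(1))(\mathbb EV)^2 .$$

The first term on the right accounts for pairs of nodes in the same component. By Chebyshev's inequality whp $V>0$, and then $\Gamma\ge n^{1/t}$. Finally, $t$ may be taken arbitrarily close to $\theta$. ∎

For $c\ge c_2$ we have $\psi(c)\le0$, so there is a unique $y\in(0,1]$ with

$$ye^{-y}=2c\,e^{-c(1+w)}. \tag{9}$$

**Proposition 14.** *If $c\ge c_2$, then $\Gamma/n\to(y-y^2/2)/(2c)$ in probability.*

**Proof.** By Proposition 12, $\mathbb EX\le1/(2d)$. Let each admissible set $Y$ give weight $1/|Y|$ to each of its nodes, so that $\Gamma$ is the total weight. Let $\Xi\le X$ be the weight of the root of $\mathcal T$.

Fix $k$. By Lemma 11 and Chebyshev's inequality, whp the tree components with at most $k$ nodes have total weight $(\mathbb E[\Xi;\,|\mathcal T|\le k]+o(1))|U|$. The larger tree components with at most $k_0\ln n$ nodes have expected total weight at most $(1+o(1))|U|\,\mathbb E[X;\,|\mathcal T|>k]$. Letting $k\to\infty$ gives $\Gamma/n\to q\,\mathbb E\Xi$.

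For $0\le z\le1$ let $f(z)=\mathbb E\sum_Yz^{|Y|}$, summed over the admissible sets containing the root. The decomposition behind (5) gives

$$f=z\exp\bigl(2d(f-1)+d\mu\bigr).$$

By (6), the quantity $s=2df(z)\le1$ satisfies $se^{-s}=2cz\,e^{-c(1+w)}$. It runs from $0$ to $y$ as $z$ runs from $0$ to $1$, and $\mathrm dz/z=(1/s-1)\,\mathrm ds$. Therefore

$$q\,\mathbb E\Xi=q\int_0^1\frac{f(z)}z\,\mathrm dz=\frac{q}{2d}\int_0^y(1-s)\,\mathrm ds=\frac{y-y^2/2}{2c}.\qquad∎$$

We can now treat every fixed density.

**Theorem 15.** *Let $\varphi$ be the number of facets of $\operatorname{pos}E(G)$ for $G=D(n,c/n)$, with $c>0$ fixed.*

*(i) If $c<1/2$, then $\varphi/n\to c$ in probability.*

*(ii) If $c=1/2$, then $\varphi\le n^{O_P(1)}$.*

*(iii) If $1/2<c<c_1$, then whp $\varphi=e^{\Theta(n)}$.*

*(iv) If $c=c_1$, then $\ln\varphi=\Theta_P(n^{2/3})$.*

*(v) If $c_1<c<c_2$, then $\ln\varphi/\ln n\to\alpha(c)>1$ in probability, with $\alpha$ given by (7) and (8). The function $\alpha$ is continuous and tends to 1 as $c\uparrow c_2$. As $c\downarrow c_1$,*

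$$\alpha(c)\sim\frac{\mathbb E\ln(1+M/X)}{4(1-1/c_1)^2\,(c-c_1)^2},$$

*where the expectation is taken at $c=c_1$.*

*(vi) If $c\ge c_2$, then, with $w$ and $y$ given by (4) and (9),*

$$\frac\varphi n\to\gamma(c)=\frac{y-y^2/2}{c}-2w+3cw^2\quad\text{in probability.}$$

**Proof.** Part (i) follows from (A3), since a tree has one dibond for each arc. Part (iii) is a case of Theorem 9. Part (vi) follows from Propositions 10 and 14.

(ii) In a component with $s$ independent circuits, at most $s+1$ arcs cross a dibond, because both sides are connected. These arcs determine the dibond. By (A4) the largest $s$ is $O_P(1)$.

(iv) Here $2|U|p=1+O(n^{-0.4})$, so (A4) applies to $G[U]$. If its largest component has $k$ nodes, then $\Gamma\le n2^k$. With Proposition 10 this gives the upper bound.

For the lower bound take the largest tree component, which has $\Theta_P(n^{2/3})$ nodes. Given its node set, it is a uniform tree with independent orientations and marks. By (A5), whp a fixed positive fraction of its nodes are marked leaves whose arc points toward the rest of the tree. Deleting any set of these leaves gives an admissible set, and hence a dibond.

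(v) The limit follows from Propositions 10 and 13. For each finite tree $\mathbf t$, the probability $\Pr[\mathcal T\cong\mathbf t]$ is continuous in $c$, and these probabilities sum to 1 for $c\ge c_1$. So the law of $\mathcal T$ is continuous in total variation on $[c_1,\infty)$. Hence $\Delta$ is jointly continuous in $c$ and $t\in[0,1]$. As $\Delta$ is strictly increasing in $t$, the root $\theta$ is continuous. It tends to 1 at $c_2$, and to 0 at $c_1$, where $J=0$.

The quotient $((X+M)^t-X^t)/t$ lies in $[0,1]$ and tends to $\ln(1+M/X)$ as $t\downarrow0$. Thus, as $c\downarrow c_1$,

$$J/\theta=\Delta(\theta)/\theta\to\tfrac12\,\mathbb E\ln(1+M/X)>0.$$

Finally, $J\sim(1-2d)^2/2$, and differentiating $de^{-d}=ce^{-c}$ gives $1-2d\sim2(1-1/c_1)(c-c_1)$. ∎

We have not determined the growth rate within the exponential range. With general node types, we have not determined the polynomial exponent or the behavior at $c_\pm$.

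## 4. Numeric Values

When $\sigma=\tau$, the equation $r(c_-)=1$ reduces to

$$(2-1/c_-)\,e^{1-c_-}=1-\sigma .$$

Table I gives some solutions. The row $\sigma=\tau=0.5$ covers the case where every node has a known sign. The last two rows cover networks made up mostly of transshipment nodes.

**Table I. The exponential range**

| $\sigma=\tau$ | $c_-$ | $c_+$ |
|---|---|---|
| 1 | 0.500 | 1.756 |
| 0.5 | 0.601 | 1.546 |
| 0.1 | 0.785 | 1.251 |
| 0.01 | 0.923 | 1.081 |

The exponent $\alpha$ can be computed from (8). The probabilities $\Pr[X=j]$ follow recursively from (5), and the values $X\geq j$ contribute at most $d\,t\,j^{t-1}\Pr[X\geq j]$ to $\Delta(t)$. The first ten values give $9<\alpha(2)<10$.

Table II lists the six examples that Wallace and Wets selected as difficult, ordered by density.

**Table II. Counts reported in Table III of [16]**

| Example | Nodes | Arcs per node | Facets | Facets with signs used |
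|---|---|---|---|---|
| 6 | 50 | 1.60 | 664 | 176 |
| 3 | 50 | 1.62 | 1072 | 118 |
| 4 | 50 | 2.00 | 99 | 59 |
| 5 | 50 | 2.00 | 265 | 53 |
| 2 | 100 | 2.29 | 36 | 33 |
| 1 | 250 | 2.74 | 63 | 53 |

The two largest counts belong to the only two examples with density below $c_1$. In both, half the nodes were declared supply nodes and half demand nodes, and the density lies above the corresponding threshold 1.546. These networks are small and were not drawn from $D(n,p)$, so the agreement is only qualitative. In particular, the counts at density 2 are far below $n^{\alpha(2)}$.

## Appendix

We use the following known facts about $D(n,p)$. When directions are ignored, it is the Erdős–Rényi graph with edge probability $2p-p^2$.

**(A1)** Let $np\to x>0$, and let $I$ be a fixed set of $\lfloor\varepsilon n\rfloor$ nodes, $0<\varepsilon<1$. Then $|F^*(I)|/n$ and $|B^*(I)|/n$ converge in probability to the root $u\in(0,1)$ of $1-u=(1-\varepsilon)e^{-xu}$. This is the final size law of the Reed–Frost epidemic [2].

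**(A2)** If $np\le x<1$, then whp all strong components have $O(\log n)$ nodes. If $np=c>1$, then whp one strong component $K$ has $(\rho^2+o(1))n$ nodes, all others have $O(\log n)$ nodes, and $\bigl||B^*(K)|-\rho n\bigr|\le n^{0.6}$ [10, 13].

**(A3)** Let $np\to x\ne1/2$, with $x>0$, and let $w$ be the smallest positive root of $w=e^{-2x(1-w)}$. Consider all components if $x<1/2$, and all but the largest if $x>1/2$. Whp each has $O(\log n)$ nodes, and together they have $(w+o(1))n$ nodes and $(xw^2+o(1))n$ arcs. The sum of their squared sizes is $O_P(n)$, and those that are not trees have $O_P(1)$ nodes in total [5, 8].

**(A4)** If $2np=1+o(n^{-1/3})$, the largest component and the largest tree component both have $\Theta_P(n^{2/3})$ nodes. The largest number of independent circuits in a component is $O_P(1)$ [1, 11].

**(A5)** If $np\to x>0$, then whp $(xe^{-4x}+o(1))n$ components consist of a single arc [5]. A uniform labeled tree with $k$ nodes has $(1/e+o(1))k$ leaves whp as $k\to\infty$ [15].

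We regard two opposite arcs as a circuit. This does not affect (A3) or (A4). Each undirected edge is doubled independently with probability $O(1/n)$, so there are $O_P(1)$ doubled edges. A given tree with $O(n^{2/3})$ nodes whp has none. In (A3), the bound on squared sizes shows that the components containing them have $O_P(1)$ nodes in total.
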